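# The Exact Cost of Learning in Personalized Dynamic Pricing with Inventory Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells products made from several non-replenishable resources to observable consumer types, and must learn each type's demand function while setting prices. We show that when demand and capacity are scaled by $n$, the smallest achievable revenue loss is $(\kappa+o(1))\sqrt n$, and we give $\kappa$ in closed form. The model is nonparametric. It allows any number of types, products and resources, cross-price effects, degenerate capacities, and revenue functions that are not concave. A primal-dual algorithm attains the constant without knowing it, and a local minimax lower bound matches it. The formula shows that a binding resource has one of two opposite effects. It either removes a direction that the firm would otherwise have to learn, or forces the firm to use, and learn, one more price vector.

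## 1. Introduction

A hotel or an airline that quotes different prices to different groups of consumers must estimate a demand curve for each group. It must do so with the same rooms or seats that it is trying to sell. Each experiment gives up revenue and uses capacity for which another group might have paid more.

Chen and Gallego (2018) study this problem with $M$ consumer types, one product, one resource and strongly concave revenue. Their algorithm loses $O(\sqrt n(\log n)^{2+\delta})$ in a market of size $n$, so the exponent does not depend on $M$. They attribute this to there being a single dual variable, and suggest that the number of dual variables governs the difficulty of learning. They leave the case of several binding resources open.

The exponent cannot test this suggestion, because it is now known to be $1/2$ for concave networks as well (Miao and Wang, 2021, 2024). The effect of types and resources appears in the constant. This paper computes that constant.

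### 1.1. Contributions and Insights

In the model of Chen and Gallego with a binding inventory, the optimal loss is
$$
\Big(\sum_{m=1}^M (p_m^*-z^*)\sqrt{\lambda_m^*(1-s_m)}+o(1)\Big)\sqrt n .
$$
Here $p_m^*$ and $\lambda_m^*$ are the optimal price and demand rate of type $m$, and $z^*$ is the shadow price. The number $s_m$ is the share of an extra unit of inventory that would go to type $m$.

Theorem 1 gives the corresponding formula (3) for a general network. One algorithm attains it, and no policy improves on it in the local minimax sense. For any policy, the instances on which it does better form a meagre set.

The formula has three consequences. Suppose there are $N$ products and $L$ independent binding resources, and let $\sigma\sqrt n$ be the standard deviation of revenue net of shadow costs at the optimal prices.

- **With concave revenue, constraints reduce what must be learned.** For one type, $\kappa=\sigma(N-L)$.
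- **Without concavity, they can increase it.** For one type, $\sigma(N-L)\le\kappa\le\sigma N\sqrt{L+1}$, and both bounds are sharp.
- **Personalization erodes the benefit of constraints.** If a concave market is split into $M$ types whose demands happen to be identical, then $\kappa=\sigma\big[(N-L)\sqrt M+L\sqrt{M-1}\big]$.

We also prove the conjecture of Chen and Gallego that optimal personalized prices cannot be estimated to precision $n^{-1/2}$ (Proposition 4).

### 1.2. Literature Review

Nonparametric pricing with inventory goes back to Besbes and Zeevi (2009, 2012). Wang, Deng and Ye (2014) obtain the rate $\sqrt n$, up to logarithms, for one product. Chen, Jasin and Duenyas (2019) approach it on networks with very smooth demand. The best network bounds we know are $\tilde O(N^{3.5}\sqrt n)$ and $\tilde O(N^{3.25}\sqrt n)$ (Miao and Wang, 2021, 2024). The latter assumes strongly concave revenue and a consumption matrix of full row rank. Those are finite-horizon bounds in discrete time, whereas our result is asymptotic and exact. We know of no earlier work that identifies the constant of the $\sqrt n$ term under inventory constraints. That limited supply can make a mixture of prices optimal is well known (Badanidiyuru, Kleinberg and Slivkins, 2018).

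Instance-wise constants are classical for logarithmic regret (Graves and Lai, 1997), and local minimaxity goes back to Hájek (1972). Duchi and Ruan (2021) show that a projection determined by the active constraints governs estimation error in stochastic optimization, where data are free. Yu et al. (2023) find the sharp final error of quadratic bandits. Wang, Pasquini, Colin and Hjalmarsson (2024) balance experimentation against an idealized efficient estimator in a scalar problem, and find that any experiment should come first.

Several of our tools are borrowed. Price dispersion as a measure of information is used by den Boer and Zwart (2014) and Keskin and Zeevi (2014). The latter also apply the van Trees inequality (Gill and Levit, 1995) to pricing. Our version differentiates in a data-dependent direction, in the spirit of Bobrovsky, Mayer-Wolf and Zakai (1987). The algorithm uses the finite differences of Kiefer and Wolfowitz (1952) and a burn-in followed by local exploration, as in Chai et al. (2024). It learns dual variables and ends by steering sales, as Chen and Gallego's does. Its feedback rule is related to Lai and Robbins (1979) and Jasin (2014).

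## 2. Problem Formulation

The season is $[0,1]$; a season of length $T$ is covered by replacing $(n,c)$ with $(nT,c/T)$. There are $M$ types and $L$ resources, with capacities $nc\in(0,\infty)^L$. Type $m$ is offered $N_m$ products at a price vector $p_m(t)$ in a compact box $P_m\subset\mathbb R_+^{N_m}$. Its cumulative sales $X_m(t)$ are counting processes with intensities $n\,d_m(p_m(t))$, driven by independent Poisson processes. The function $d_m$ is $C^2$ with positive components. The firm may also close a type by posting a choke price $p_\infty$, which gives no sales and no revenue.

Sales of type $m$ consume $A_mX_m(t)$, where $A_m\ge0$ is an $L\times N_m$ matrix. The matrix $[A_1\cdots A_M]$ has no zero row or column. The firm knows $n$, $c$, the $A_m$ and the $P_m$. It does not know the *instance* $d=(d_1,\dots,d_M)$.

### 2.1. The Full-information Benchmark

The fluid problem (Gallego and van Ryzin, 1997) is
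$$
J^D(d)=\sup_{p(\cdot)}\Big\{\sum_m\int_0^1p_m(t)\cdot d_m(p_m(t))\,dt\;:\;\sum_mA_m\int_0^1d_m(p_m(t))\,dt\le c\Big\}.
$$

#### Primal-dual Formulation

Given shadow prices $z^*\ge0$, define
$$
y_m^*=A_m^\top z^*,\qquad \ell_m(p)=(p-y_m^*)\cdot d_m(p),\qquad \mathcal R_m=\max_{P_m}\ell_m .
$$

**Assumption 1.** There is $z^*\ge0$ with the following properties.

1. Each $\mathcal R_m$ is positive. Every maximizer of $\ell_m$ is interior to $P_m$, and there $\nabla^2\ell_m$ is negative definite and the Jacobian $\nabla d_m$ is invertible.
2. Label these finitely many maximizers $p_b^*$, $b\in\mathcal B_m$, and put $\lambda_b^*=d_m(p_b^*)$. There are weights $w_b^*>0$ with $\sum_{b\in\mathcal B_m}w_b^*=1$ such that $c-\sum_bw_b^*A_m\lambda_b^*$ is nonnegative and orthogonal to $z^*$.

We call $b\in\mathcal B=\bigsqcup_m\mathcal B_m$ an *offer*. In a formula that involves an offer $b$, the index $m$ denotes its type. By weak duality, posting each offer for time $w_b^*$ is optimal, and $J^D=z^*\cdot c+\sum_m\mathcal R_m$.

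A *plan* $\xi=(w_b,x_b)_{b\in\mathcal B}$ assigns to each offer a duration $w_b$ and a sales vector $x_b\in\mathbb R^{N_m}$. The feasible plans form the polytope
$$
\Xi=\Big\{\xi\ge0:\ \sum_{b\in\mathcal B_m}w_b=1\ \text{for all }m,\ \ \sum_bA_mx_b\le c\Big\}.
$$
The optimal plan is $\xi^*=(w_b^*,w_b^*\lambda_b^*)_b$. It lies in the face
$$
F=\Big\{\xi\in\Xi:\ z^*\cdot\Big(c-\sum_bA_mx_b\Big)=0\Big\}
$$
of plans that leave no valuable resource unsold. Equivalently, $F$ is the set of maximizers of $h^*\cdot\xi$ over $\Xi$, where $h^*=(\mathcal R_m,y_m^*)_b$. Let $\mathcal T=\operatorname{span}(F-F)$.

Put $D_b=\nabla d_m(p_b^*)$. Let $r_b(\lambda)=\lambda\cdot d_m^{-1}(\lambda)$, with the inverse taken near $p_b^*$, and let $W_b=-\nabla^2r_b(\lambda_b^*)$. Then $\nabla r_b(\lambda_b^*)=y_m^*$ and $-\nabla^2\ell_m(p_b^*)=D_b^\top W_bD_b$, so $W_b\succ0$. Define a linear map by
$$
(\Phi\xi)_b=(w_b^*)^{-1/2}\,W_b^{1/2}(x_b-w_b\lambda_b^*). \tag{1}
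$$

**Assumption 2.** $\Phi$ is injective on $\mathcal T$.

This says that the binding constraints determine the weights. It is automatic when each type has one offer.

We call $d$ *regular* if both assumptions hold. Regularity does not require concave revenue, a unique $z^*$, or a positive shadow price for every exhausted resource. The instances of Chen and Gallego are regular whenever demand is positive and $C^2$ on their known price interval.

**Proposition 1.** *For regular $d$, the offers, $y^*$, $\xi^*$ and $F$ do not depend on the choice of $z^*$. Every $d'$ in a $C^2$-neighborhood of $d$ is regular, has the same number of offers for each type, and satisfies $F(d')\subseteq F(d)$. On this neighborhood, $p_b^*$, $\xi^*$ and $h^*$ are Lipschitz in the $C^1$ norm.*

### 2.2. The Learning Policy and the Target Regret

A policy $\pi$ chooses prices predictably from past sales and independent randomization. It must keep $\sum_mA_mX_m(1)\le nc$ almost surely. Its regret $R_n^\pi(d)$ is $nJ^D(d)$ minus its expected revenue. Dividing by $nJ^D(d)$ gives the relative regret used by Chen and Gallego.

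Let $G(p)=\sum_m(\mathcal R_m-\ell_m(p_m))\ge0$, with $\ell_m(p_\infty)=0$. Adding and subtracting shadow costs gives
$$
R_n^\pi(d)=n\,\mathsf E\int_0^1G(p(t))\,dt+\mathsf E\,z^*\cdot\Big(nc-\sum_mA_mX_m(1)\Big). \tag{2}
$$

Let $\Pi$ be the orthogonal projection onto $\Phi\mathcal T$, with diagonal blocks $\Pi_{bb}$. Our target is $\kappa(d)\sqrt n$, where
$$
\boxed{\ \kappa(d)=\sum_{b\in\mathcal B}\sigma_b\operatorname{tr}\big(\Pi_{bb}^{1/2}\big),\qquad\sigma_b^2=w_b^*\sum_i(p_b^*-y_m^*)_i^2\,\lambda_{b,i}^*.\ } \tag{3}
$$
The quantity $n\sigma_b^2$ is the variance of the profit, net of shadow costs, that offer $b$ earns. It is positive because $\mathcal R_m>0$.

## 3. The Primal-dual Learning Algorithm

### 3.1. The Intuition

Measure the prices near $p_b^*$ in coordinates in which the loss of profit is half the squared distance. An experiment with total price dispersion $\sqrt n\,S_b$ then costs $\frac12\sqrt n\operatorname{tr}S_b$. It estimates the slope of the profit, scaled by $\sqrt{w_b^*}$, with covariance $\sigma_b^2S_b^{-1}/\sqrt n$.

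The firm does not need accurate slopes to stay on $F$, because it can watch its inventory and correct its prices. So only the projection of the slope error under $\Pi$ matters, and the total loss should be
$$
\frac{\sqrt n}2\sum_b\Big[\operatorname{tr}S_b+\sigma_b^2\operatorname{tr}(\Pi_{bb}S_b^{-1})\Big].
$$
The infimum of this expression is $\kappa\sqrt n$, because for $S\succ0$
$$
\operatorname{tr}S+\sigma_b^2\operatorname{tr}(\Pi_{bb}S^{-1})-2\sigma_b\operatorname{tr}\Pi_{bb}^{1/2}=\big\|S^{1/2}-\sigma_b\Pi_{bb}^{1/2}S^{-1/2}\big\|_F^2\ge0. \tag{4}
$$
The algorithm locates the offers cheaply, runs one experiment with $S_b\approx\sigma_b\Pi_{bb}^{1/2}$, and then follows the resulting plan by feedback.

### 3.2. Description of the Algorithm

The parameters $\rho,\beta,K,\delta_k,\tau_k,U_b$ are set in Section 3.3. Write $[u]_\rho$ for the projection of $u$ onto the ball of radius $\rho$ about the origin. The algorithm closes all types permanently once some resource has fewer units left than the largest entry of the $A_m$. It does the same if an instruction is undefined or calls for a price outside $P_m$.

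**Phase 0.** For a time $n^{-2/3}$, each type visits, in equal shares, the uniform grid of $P_m$ with $\lceil\rho^{-4}\rceil+1$ points per axis. Let $d^0$ be the tensor Bernstein polynomial whose coefficients are the observed sales rates divided by $n$. Solve the fluid problem for $d^0$, and mark its quantities with a superscript $0$.

Let $\bar F$ be the smallest face of $\Xi$ that contains the maximizers of $h\cdot\xi$ for all $h$ with $|h-h^0|\le\rho$. Let $\bar\Pi$ be the orthogonal projection onto $\Phi^0\operatorname{span}(\bar F-\bar F)$, and let
$$
\mathcal C=\{\xi\in\bar F:|\xi-\xi^0|\le\rho\}.
$$
Initialize prices $q_b=p_b^0$, shadow costs $y_b=y_m^0$, and the plan $\xi=\xi^0$.

**Phases $k=1,\dots,K$.** Write $\xi=(w_b,w_b\lambda_b)_b$ and $j_m=|\mathcal B_m|N_m$. Let $u_{b,i}$ be the columns of $U_b$.

1. Type $m$ is charged each of the $2j_m$ prices $q_b\pm\delta_ku_{b,i}$ for a time $\tau_k/(2j_m)$. At such a price $p$, let $\hat d(p)$ be the observed sales rate divided by $n$, and let $\hat\ell(p)=(p-y_b)\cdot\hat d(p)$.
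2. Let $\hat d_b$ be the average of $\hat d(p)$ over the prices of offer $b$. Define $\hat\nabla_b$ by
$$
u_{b,i}\cdot\hat\nabla_b=\frac{\hat\ell(q_b+\delta_ku_{b,i})-\hat\ell(q_b-\delta_ku_{b,i})}{2\delta_k}.
$$
3. Set
$$
\hat y_b=y_b+(D_b^0)^{-\top}\hat\nabla_b,\qquad\hat h_b=\big((q_b-y_b)\cdot\hat d_b-(\hat y_b-y_b)\cdot\lambda_b,\ \hat y_b\big),\qquad\tilde\xi_b=(w_b,w_b\hat d_b).
$$
The new plan is
$$
\xi^+=(w_b^+,w_b^+\lambda_b^+)_b=\arg\max_{\xi'\in\mathcal C}\Big\{\hat h\cdot\xi'-\tfrac12|\Phi^0(\xi'-\tilde\xi)|^2\Big\}.
$$
4. The new prices and shadow costs are
$$
q_b^+=p_b^0+\big[q_b+(D_b^0)^{-1}(\lambda_b^+-\hat d_b)-p_b^0\big]_\rho,\qquad y_b^+=y_m^0+\big[\hat y_b-W_b^0(\lambda_b^+-\hat d_b)-y_m^0\big]_\rho .
$$

**Final phase.** Let $\hat\xi=(\hat w_b,\hat w_b\hat\lambda_b)_b$ be the last plan, $t_0$ the current time, and $t_b=t_0/|\mathcal B_m|$. Let $X_b$ be the sales of offer $b$ so far, including an equal share of its type's sales in phase 0. Define
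$$
\Gamma_b=\frac{nt_b\hat\lambda_b-X_b}{n(\hat w_b-t_b)},\qquad\lambda_b^\dagger=\hat\lambda_b+[\Gamma_b]_\rho .
$$
Each type runs its offers one after another, with offer $b$ on an interval $I_b$ of length $\hat w_b-t_b$. After a time $s$ in $I_b$, let $Q_b(s)$ be the sales in that interval minus $ns\lambda_b^\dagger$. The posted price is
$$
p_b^0+(D_b^0)^{-1}\big(\lambda_b^\dagger-\lambda_b^0-[Q_b(s-)/\beta]_\rho\big). \tag{5}
$$

### 3.3. Choice of Parameters

The algorithm takes a slowly growing input $\gamma=\gamma_n$, by default $\log n$. With $N=\max_mN_m$, set
$$
\rho=n^{-1/(24N+120)},\qquad\beta=\sqrt n/\rho .
$$
For $k<K$, set
$$
\delta_k=2^{K-1-k}\gamma n^{-1/4},\qquad\tau_k=1/(n\delta_k^4),\qquad U_b=I,
$$
where $K$ is the largest integer for which $\delta_1\le\rho$. Phase $K$ is the main experiment, with $\delta_K=\gamma^2n^{-1/4}$, $\tau_K=\gamma^{-4}$ and
$$
U_b=(D_b^0)^{-1}(W_b^0)^{-1/2}(j_mV_b)^{1/2},\qquad V_b=\sigma_b^0\big(\bar\Pi_{bb}^{1/2}+\gamma^{-1}I\big).
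$$
Thus $t_0=O(n^{-2/3}+\gamma^{-4})\to0$.

## 4. Analysis

All proofs are in Appendix B.

### 4.1. The Upper Bound

We let the true instance $d=d^{(n)}$ vary with $n$ and converge in $C^2$ to a regular instance $d^\infty$. Starred quantities refer to $d$, and $\kappa=\kappa(d^\infty)$. Define
$$
\zeta=\rho+\max_m\sup_{|p-p'|\le\rho}|\nabla^2d_m(p)-\nabla^2d_m(p')|,
$$
and assume that
$$
\gamma\to\infty,\qquad\gamma^3\zeta\to0. \tag{6}
$$
Lemmas 1–4 concern the *unstopped* system, in which the algorithm ignores stock-outs.

**Lemma 1.** *With probability $1-O(1/n)$, phase 0 sells $O(n^{1/3})$ units, $\|d^0-d\|_{C^1}=O(\rho^2)$ and $\|d^0-d\|_{C^2}=O(\zeta)$. On this event and for large $n$, $d^0$ is regular, $\xi^*\in\mathcal C$, $\bar F\subseteq F(d^\infty)$, and $\sum_b\sigma_b^0\operatorname{tr}\bar\Pi_{bb}^{1/2}\le\kappa+o(1)$.*

The next three lemmas are conditional on an outcome of phase 0 in this event, and hold uniformly over such outcomes. Let $e_k=|q-p^*|+|y-y^*|+|\xi-\xi^*|$ at the start of phase $k$. Let $\nabla_b$ be the gradient of $(p-y_b)\cdot d_m(p)$ at $q_b$. The measurement errors of the phase are
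$$
Z_b=(w_b^0)^{1/2}(W_b^0)^{-1/2}(D_b^0)^{-\top}(\hat\nabla_b-\nabla_b),\qquad Z_b'=\hat d_b-d_m(q_b).
$$

**Lemma 2.** *In phase $k$, the error $\Delta=\xi^+-\xi^*$ satisfies*
$$
|\Phi^0\Delta|^2-h^*\cdot\Delta\le\big(|\bar\Pi Z|+C(\zeta e_k+\rho|Z|+|Z'|)\big)|\Phi^0\Delta|. \tag{7}
$$
*Moreover, $e_{k+1}\le C(\zeta e_k+|Z|+|Z'|)$.*

The term $-h^*\cdot\Delta\ge0$ is the value of the capacity that the plan leaves unsold. Keeping it on the left of (7) lets us treat shadow prices that are too small to detect. The next lemma divides the target equally between experimentation and estimation error.

**Lemma 3.** *Let $\Delta=\hat\xi-\xi^*$. Then $\mathsf E|\Delta|^2=O(n^{-1/2})$, and each of*
$$
n\,\mathsf E\int_0^{t_0}G\,dt\qquad\text{and}\qquad n\,\mathsf E\big[\tfrac12|\Phi^0\Delta|^2-h^*\cdot\Delta\big]
$$
*is at most $(\kappa/2+o(1))\sqrt n$.*

Under fixed prices, final sales would fluctuate by order $\sqrt n$, which would change the constant. Feedback removes this effect.

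**Lemma 4.** *For each offer, $n\,\mathsf E\int_{I_b}|d_m(p_m(t))-\hat\lambda_b|^2dt=o(\sqrt n)$. Let $b(m)$ be the last offer of type $m$. There is a constant $s_0>0$ such that, uniformly in $s\in[0,s_0]$,*
$$
\mathsf E\Big|X_m(1-s)-n\sum_{b\in\mathcal B_m}\hat w_b\hat\lambda_b+ns\lambda_{b(m)}^\dagger\Big|^2=o(n).
$$

**Proposition 2.** *Under (6), the algorithm satisfies $\limsup_nR_n^\pi(d^{(n)})/\sqrt n\le\kappa(d^\infty)$.*

### 4.2. The Lower Bound

A general policy need not separate learning from earning. Its prices move as its estimates move, and those movements are informative. We show that they cost as much per unit of information as a designed experiment.

Fix a regular $d$ with $\dim F\ge1$; otherwise $\kappa=0$ and there is nothing to prove. Starred quantities and $G$ now refer to this fixed $d$. Take $\eta=\eta_n\to0$ with $\eta\ge n^{-1/16}$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Put
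$$
\chi_b(p)=\chi\Big(\frac{p-p_b^*}\eta\Big),\qquad v_b(p)=n^{1/4}W_b^{1/2}D_b(p-p_b^*),\qquad g_{m,i}(p)=\frac{(p-y_m^*)_i\,d_{m,i}(p)}{\sum_j(p-y_m^*)_j^2\,d_{m,j}(p)} .
$$
Terms multiplied by $\chi_b$ are zero off its support and at $p_\infty$. We perturb the level and the slope of demand near each offer:
$$
d_m^{\alpha,\theta}=d_m+n^{-1/2}\sum_{b\in\mathcal B_m}\chi_b\Big(\alpha_b+\frac{\theta_b\cdot v_b}{\sqrt{w_b^*}}\Big)g_m. \tag{8}
$$

Fix $\Lambda\ge1$, and draw $\theta=\Lambda\theta'$ and $\alpha=\Lambda^2\alpha'$ independently. The densities of $\theta'$ and $\alpha'$ are fixed squares of smooth, compactly supported functions. We choose the support so that $\Pi\theta'\in\Phi(F-\xi^*)$, which is possible because this set has nonempty interior in $\Phi\mathcal T$.

In this subsection, $\mathsf E$ includes the prior, $\int$ denotes a time integral along the posted prices, and limits are taken as $n\to\infty$ with $\Lambda$ fixed. Lemmas 5–7 apply to any sequence of policies with $\mathsf ER_n^\pi(d^{\alpha,\theta})=O(\sqrt n)$.

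The first lemma uses that inventory must be respected on every sample path. This forces a good policy to use every offer in the right proportion, so it cannot draw one offer at random and learn only that one.

**Lemma 5.** *Let $Y_b=(w_b^*)^{-1/2}\int\chi_bv_b$. Then*
$$
\mathsf E\int G=O(n^{-1/2}),\qquad\mathsf E\Big|\int\chi_b-w_b^*\Big|\to0,\qquad\mathsf E|(I-\Pi)Y|\to0 .
$$

Let $\mu_b=(\Pi\theta)_b/\sqrt{w_b^*}$, and choose a ball of radius $C\Lambda$ about the origin that contains all its possible values. Let $\bar v_b$ be the projection of $\int\chi_b^2v_b/\int\chi_b^2$ onto this ball, with $0/0=0$. Define
$$
S_b=\mathsf E\int\chi_b^2(v_b-\bar v_b)(v_b-\bar v_b)^\top,\qquad\psi=\big(\sqrt{w_b^*}\,\bar v_b\big)_b .
$$
So $S_b$ is the dispersion of the policy's prices around their own average, and $\psi$ treats that average as an estimator.

**Lemma 6.** $\ \mathsf ER_n^\pi(d^{\alpha,\theta})/\sqrt n\ge\frac12\sum_b\operatorname{tr}S_b+\frac12\mathsf E|\psi-\Pi\theta|^2-o(1)$.

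Because the level $\alpha_b$ is unknown, this dispersion is the only source of information about the slope.

**Lemma 7.** *There is $C_0$, independent of $\Lambda$, such that for large $n$*
$$
\mathsf E|\psi-\Pi\theta|^2\ge\sum_b\sigma_b^2\operatorname{tr}\big(\Pi_{bb}(S_b+C_0\Lambda^{-2}I)^{-1}\big).
$$

**Proposition 3.** *Let $d\in C^k$ be regular, where $k\ge2$. For any sequence of policies and any $\epsilon>0$, there are instances $d^{(n)}$ with $\|d^{(n)}-d\|_{C^k}=O(n^{-1/4}\eta^{1-k})$ and $\liminf_nR_n^\pi(d^{(n)})/\sqrt n\ge\kappa(d)-\epsilon$.*

Propositions 2 and 3 lead to the main result.

**Theorem 1.** *Let $\kappa$ be given by (3).*

1. *If $d$ is regular, $\varepsilon_n\to0$ and $n^{1/4}\varepsilon_n\to\infty$, then*
$$
\inf_\pi\ \sup_{\|d'-d\|_{C^2}\le\varepsilon_n}R_n^\pi(d')=(\kappa(d)+o(1))\sqrt n .
$$
2. *The algorithm with $\gamma=\log n$ uses no information about demand. It satisfies $R_n^\pi(d)\le(\kappa(d)+o(1))\sqrt n$ at every regular $d$ whose second derivatives are Hölder continuous, with any exponent.*
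3. *For any sequence of policies and any integer $k\ge2$, the regular instances with $\limsup_nR_n^\pi(d)/\sqrt n<\kappa(d)$ form a meagre subset of $C^k$.*

*Remark 1.* A firm that knows $d$ can run the final phase alone, with $d^0=d$ and $\hat\xi=\xi^*$. The proof of Proposition 2 then gives regret $o(\sqrt n)$. So Theorem 1 is unchanged if the benchmark is the optimal full-information policy, and all of $\kappa\sqrt n$ is due to learning.

## 5. Discussion

### 5.1. The Fundamental Limit of Online Learning

Let $L^*$ be the rank of the rows of $[A_1\cdots A_M]$ that correspond to resources exhausted by every plan in $F$. Let $\sigma^2=\sum_b\sigma_b^2$.

**Corollary 1.** *At a regular instance,*
$$
L^*=\operatorname{rank}(I-\Pi)+(|\mathcal B|-M). \tag{9}
$$

1. *Suppose each type has one product and one offer, and let $a_m$ be the restriction of $A_m$ to those rows. Then*
$$
\kappa=\sum_m(p_m^*-y_m^*)\sqrt{\lambda_m^*(1-s_m)},\qquad s_m=\frac{a_m^\top\big(\sum_ja_ja_j^\top/W_j\big)^+a_m}{W_m}.
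$$
2. *Suppose the types are identical, with $N$ products and one offer each. Then $\kappa=\sigma\big[(N-L^*)\sqrt M+L^*\sqrt{M-1}\big]$.*
3. *For one type, $\sigma(N-L^*)\le\kappa\le\sigma N\sqrt{L^*+1}$, and neither bound can be improved.*

Identity (9) accounts for the dual variables. Each one either removes a direction from the learning problem or adds an offer to it. Only the first can happen when revenue is strongly concave.

Part 1 resolves the multi-resource problem in Section 5.3 of Chen and Gallego. With one binding resource and unit consumption, $s_m=W_m^{-1}/\sum_jW_j^{-1}=\partial\lambda_m^*/\partial c$, which gives the formula in the introduction.

### 5.2. Learning in the Primal and Dual Spaces

Chen and Gallego (Section 5.4) conjecture that the optimal personalized prices cannot all be estimated to precision $n^{-1/2}$. In their model $\dim F\ge1$ whenever $M\ge2$, so the next result confirms this, even for a policy that disregards revenue.

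**Proposition 4.** *Let $d$ be regular with $\dim F\ge1$. For every sufficiently small $C^2$-neighborhood of $d$ there is $c_1>0$ with the following property. For large $n$, any policy and estimator miss $(p_b^*)_b$ by at least $c_1n^{-1/4}$, with probability at least $1/4$, at some instance in the neighborhood.*

### 5.3. Limitations

The numbers of types, products and resources are fixed as $n$ grows. The parameters were chosen to keep the proof short, and the $o(1)$ term decays slowly. When $F$ is a single point, $\kappa=0$ and the theorem says only that regret is $o(\sqrt n)$. We do not cover optimal prices on the boundary of $P_m$, types that the fluid solution closes, or ties that leave the optimal plan undetermined.

## Appendix A. Table of Notations

| Notation | Meaning |
|---|---|
| $p_b^*,\lambda_b^*,w_b^*$ | Price, demand rate and duration of offer $b$ |
| $z^*,y_m^*$ | Shadow prices of resources and shadow costs of products |
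| $\Xi,F,\mathcal T$ | Feasible plans, the face exposed by $h^*$, and its direction space |
| $D_b,W_b$ | Demand Jacobian and revenue curvature at offer $b$ |
| $\Phi,\Pi$ | The map (1) and the projection onto $\Phi\mathcal T$ |
| $G$ | Shortfall in profit rate, net of shadow costs |
| $C$ | A constant independent of $n$ that may change between lines |
| $\Vert\cdot\Vert_2$ | The $L^2$ norm of a random vector |

## Appendix B. Proofs

**Proof of Proposition 1.** By complementary slackness, an optimal fluid solution uses only maximizers of $\ell_m$. Since all weights are positive, two choices of $z^*$ give the same offers. They then give the same $y_m^*=\nabla r_b(\lambda_b^*)$ and the same $F$. Their plans differ by a vector in $\mathcal T\cap\ker\Phi=\{0\}$.

For $d'$ close to $d$ in $C^2$, the inverse function theorem defines a strictly concave $r_b'$ on a fixed ball about $\lambda_b^*$. (Primes refer to $d'$.) On a small closed ball $O$ about $\xi^*$, the function
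$$
f'(\xi)=\sum_bw_br_b'(x_b/w_b)
$$
is therefore concave. With $\lambda=x_b/w_b$ and $p=(d_m')^{-1}(\lambda)$,
$$
\nabla r_b'(\lambda)=p+\nabla d_m'(p)^{-\top}\lambda,\qquad\nabla f'(\xi)_b=\big((p-\nabla r_b'(\lambda))\cdot\lambda,\ \nabla r_b'(\lambda)\big). \tag{10}
$$
Hence $\sup_O|\nabla f'-\nabla f''|\le C\|d'-d''\|_{C^1}$, and $f'\to f$ in $C^2(O)$ as $d'\to d$. Direct differentiation gives $\nabla f(\xi^*)=h^*$ and $\nabla^2f(\xi^*)=-\Phi^\top\Phi$. By Assumption 2, after shrinking the neighborhoods, all $f'$ are uniformly strongly concave along $\mathcal T$.

The plan $\xi^*$ maximizes $f$ on $\Xi\cap O$. By concavity any other maximizer lies in $F$, so there is no other. Maximizers $\xi'$ of $f'$ on $\Xi\cap O$ therefore converge to $\xi^*$ as $d'\to d$. Once $\xi'$ is interior to $O$, it maximizes $h'\cdot\xi$ on $\Xi$, where $h'=\nabla f'(\xi')\to h^*$. Since $\Xi$ has finitely many vertices, the face $F'$ exposed by $h'$ is eventually contained in $F$.

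All coordinates of $\xi'$ are positive. Linear programming duality thus gives a complementary $z'\ge0$ and numbers $\mathcal R_m'$ with $h_b'=(\mathcal R_m',A_m^\top z')$. By (10), the prices $p_b'$ associated with $\xi'$ are critical points of $\ell_m'$ with common value $\mathcal R_m'$. Also $\ell_m'\to\ell_m$ in $C^2$, so the maximizers of $\ell_m'$ lie in small balls about the $p_b^*$, on which it is strictly concave. They are therefore exactly the $p_b'$. This proves Assumption 1 for $d'$. Assumption 2 follows from $\mathcal T'\subseteq\mathcal T$ and $\Phi'\to\Phi$.

For two such instances, $\xi'-\xi''\in\mathcal T$. Strong concavity and the two optimality conditions give
$$
|\xi'-\xi''|^2\le C\big(\nabla f'(\xi')-\nabla f''(\xi')\big)\cdot(\xi'-\xi'').
$$
This proves the Lipschitz bound for $\xi^*$. Those for $p_b^*$ and $h^*$ follow. ∎

We will also use a consequence of this proof. Let $\mathcal T'$ be any subspace of $\mathcal T$. The projection onto $\Phi'\mathcal T'$ is dominated by the projection onto $\Phi'\mathcal T$, which tends to $\Pi$ because $\Phi$ is injective on $\mathcal T$. The map $P\mapsto\operatorname{tr}P^{1/2}$ is monotone and continuous on positive semidefinite matrices. Hence
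$$
\text{formula (3), evaluated with }\sigma_b'\text{ and }\Phi'\mathcal T',\text{ is at most }\kappa(d)+o(1)\text{ as }d'\to d. \tag{11}
$$
In particular, $\kappa$ is upper semicontinuous.

**Proof of Lemma 1.** At each grid point, $n$ times the time spent is at least $n^{1/3}\rho^{4N}/C$. By the Poisson tail bound, an estimated rate errs by more than $\rho^{10}$ with probability at most
$$
2\exp(-n^{1/3}\rho^{4N+20}/C)=2\exp(-n^{1/6}/C).
$$
Take a union bound over the grid, and suppose no such error occurs. Sales are then $O(n^{1/3})$.

Let $j=\lceil\rho^{-4}\rceil$. A derivative of order $i\le2$ of a degree-$j$ Bernstein polynomial is $1+O(1/j)$ times a binomial average of $i$th-order difference quotients of its coefficients. So the noise contributes $O(j^2\rho^{10})=O(\rho^2)$ in $C^2$. With exact coefficients, the binomial average is an average of the corresponding derivative of $d_m$ over points at root-mean-square distance $O(j^{-1/2})=O(\rho^2)$. This contributes $O(\rho^2)$ in $C^1$ and $O(\zeta)$ in $C^2$.

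By Proposition 1, $d^0$ is regular and $|h^0-h^*|+|\xi^0-\xi^*|+|p^0-p^*|=O(\rho^2)$. Hence $\xi^*\in\mathcal C$. Every $h$ within $\rho$ of $h^0$ is close to $h^*(d^\infty)$, so $\bar F\subseteq F(d^\infty)$. The last claim is (11). ∎

On this event, the projections keep $e_k=O(\rho)$, and all prices posted for offer $b$ stay within $O(\rho)$ of $p_b^*$. At that distance from the optimum,
$$
\nabla d_m=D_b^0+O(\rho),\qquad\nabla^2r_b=-W_b^0+O(\zeta),\qquad\nabla^2f=-\Phi^{0\top}\Phi^0+O(\zeta). \tag{12}
$$
Consequently
$$
\mathcal R_m-\ell_m(p)=\big(\tfrac12+O(\zeta)\big)\big|(W_b^0)^{1/2}(d_m(p)-\lambda_b^*)\big|^2=\big(\tfrac12+O(\zeta)\big)\big|(W_b^0)^{1/2}D_b^0(p-p_b^*)\big|^2. \tag{13}
$$
Assumption 2 for $d^\infty$ also gives $|\Delta|\le C|\Phi^0\Delta|$ for all $\Delta\in\operatorname{span}(\bar F-\bar F)$.

**Proof of Lemma 2.** Let $\bar y_b=\nabla r_b(d_m(q_b))$ and $\bar\xi=(w_b,w_bd_m(q_b))_b$. Then $|\bar y-y|+|\bar\xi-\xi^*|=O(e_k)$. By (10), $\nabla_b=\nabla d_m(q_b)^\top(\bar y_b-y_b)$, so
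$$
\hat y_b-\bar y_b=(w_b^0)^{-1/2}(W_b^0)^{1/2}Z_b+O(\rho e_k). \tag{14}
$$
This is the $x_b$-component of $\hat h-\nabla f(\bar\xi)$. The $w_b$-component is
$$
-(\hat y_b-\bar y_b)\cdot\lambda_b+(\bar y_b-y_b)\cdot(d_m(q_b)-\lambda_b)+(q_b-y_b)\cdot Z_b' .
$$
Both $\lambda_b$ and $d_m(q_b)$ equal $\lambda_b^0+O(\rho)$. Therefore
$$
\hat h-\nabla f(\bar\xi)=\Phi^{0\top}Z+O(\rho e_k+\rho|Z|+|Z'|).
$$
By (12), $\nabla f(\bar\xi)=h^*-\Phi^{0\top}\Phi^0(\bar\xi-\xi^*)+O(\zeta e_k)$. Since $\tilde\xi-\bar\xi=O(|Z'|)$,
$$
\hat h+\Phi^{0\top}\Phi^0(\tilde\xi-\xi^*)=h^*+\Phi^{0\top}Z+O(\zeta e_k+\rho|Z|+|Z'|).
$$
The first-order condition for $\xi^+$, tested against $\xi^*\in\mathcal C$, says that $|\Phi^0\Delta|^2$ is at most the inner product of the left side with $\Delta$. Since $\bar\Pi\Phi^0\Delta=\Phi^0\Delta$, this gives (7).

As $h^*\cdot\Delta\le0$, we obtain $|\Delta|\le C(\zeta e_k+|Z|+|Z'|)$. By (12) and (14),
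$$
q_b+(D_b^0)^{-1}(\lambda_b^+-\hat d_b)-p_b^*=O(\rho e_k+|\Delta|+|Z'|),
$$
$$
\hat y_b-W_b^0(\lambda_b^+-\hat d_b)-y_m^*=O(\zeta e_k+|Z|+|\Delta|+|Z'|).
$$
Step 4 projects onto balls that contain $p_b^*$ and $y_m^*$, so it cannot increase these errors. ∎

**Proof of Lemma 3.** For $k<K$, given the past, $Z$ has bias $O(\delta_k)$ and standard deviation $O((n\tau_k\delta_k^2)^{-1/2})=O(\delta_k)$. Likewise $\|Z'\|_2=O(\delta_k^2)$. For large $n$, Lemma 2 gives $\|e_{k+1}\|_2\le\frac14\|e_k\|_2+C\delta_k$. Since $e_1=O(\delta_1)$ and $\delta_k$ halves at each step,
$$
\|e_k\|_2=O(\delta_k)\quad(k<K),\qquad\|e_K\|_2=O(\gamma n^{-1/4}). \tag{15}
$$
By (13), phases $0,\dots,K-1$ contribute $O(n^{1/3}+\sum_{k<K}\delta_k^{-2})=o(\sqrt n)$ to $n\,\mathsf E\int G$.

In phase $K$ we have $n\tau_K\delta_K^2=\sqrt n$, and the cross terms in (13) cancel between the two signs. The contribution of this phase is at most
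$$
\big(\tfrac12+o(1)\big)\sqrt n\sum_b\operatorname{tr}V_b+Cn\tau_K\|e_K\|_2^2\le(\kappa/2+o(1))\sqrt n .
$$

Given the past, the difference quotients of phase $K$ are independent. Each has bias $O(\delta_K\zeta)$, since the quadratic terms cancel, and variance $(1+O(\rho))\,j_m(\sigma_b^0)^2/(w_b^0\sqrt n)$. The vector $Z_b$ is $(w_b^0)^{1/2}(j_mV_b)^{-1/2}$ times the vector of their errors. Its conditional mean is therefore $O(\gamma^{5/2}\zeta n^{-1/4})=o(n^{-1/4})$, and its conditional covariance is at most $(1+O(\rho))(\sigma_b^0)^2V_b^{-1}/\sqrt n$. Thus
$$
\sqrt n\,\mathsf E|\bar\Pi Z|^2\le(1+o(1))\sum_b(\sigma_b^0)^2\operatorname{tr}(\bar\Pi_{bb}V_b^{-1})+o(1)\le\kappa+o(1).
$$
Also $\|Z\|_2=O(\gamma^{1/2}n^{-1/4})$ and $\|Z'\|_2=O(\gamma^4n^{-1/2})$. By (6) and (15), $\|\zeta e_K+\rho|Z|+|Z'|\|_2=o(n^{-1/4})$.

So the factor $B$ that multiplies $|\Phi^0\Delta|$ on the right of (7) satisfies $\sqrt n\,\mathsf EB^2\le\kappa+o(1)$. Inequality (7) implies both $|\Phi^0\Delta|\le B$ and $\frac12|\Phi^0\Delta|^2-h^*\cdot\Delta\le\frac12B^2$. ∎

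**Proof of Lemma 4.** Write $\Gamma_b=\Gamma_b'+\Gamma_b''$, where $\Gamma_b''$ comes from the compensated sales of phases $1,\dots,K$. Then $\|\Gamma_b''\|_2=O(\sqrt{t_0/n})=o(n^{-1/2})$, and
$$
|\Gamma_b'|\le Cn^{-2/3}+C\sum_{k\le K}\tau_k\big(\delta_k+e_k+|\hat\xi-\xi^*|\big).
$$
The right side is surely $O(n^{-2/3}+t_0\rho)$, which is less than $\rho$. By (15) and Lemma 3, it is $o(n^{-1/4})$ in $L^2$. Therefore
$$
\|\lambda_b^\dagger-\hat\lambda_b\|_2=o(n^{-1/4}),\qquad\|\Gamma_b-[\Gamma_b]_\rho\|_2\le\|\Gamma_b''\|_2=o(n^{-1/2}). \tag{16}
$$

Now condition on the history at the start of $I_b$. For $|u|\le\rho$, let
$$
\varphi(u)=\lambda_b^\dagger-d_m\big(p_b^0+(D_b^0)^{-1}(\lambda_b^\dagger-\lambda_b^0-u)\big).
$$
Lemma 1 and (12) give $\varphi(0)=O(\rho^2)$ and $\nabla\varphi=I+O(\rho)$. By the contraction principle, $\varphi$ has a zero $u^*=O(\rho^2)$.

Put $H=Q_b/\beta-u^*$ and $H'=[Q_b/\beta]_\rho-u^*$. Under (5), the sales intensity divided by $n$ falls short of $\lambda_b^\dagger$ by $\varphi([Q_b/\beta]_\rho)=H'+O(\rho|H'|)$. If the projection is inactive, then $H'=H$. Otherwise both vectors make an angle $O(\rho)$ with $Q_b$. In either case,
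$$
H\cdot\varphi([Q_b/\beta]_\rho)\ge\tfrac12|H||H'|,\qquad\min(|H|,\rho/2)\le|H'|\le|H|.
$$
The process $H$ has mean drift $-(n/\beta)\varphi$ and jumps of size $1/\beta$ at rate $O(n)$. Its generator $\mathcal A$ therefore satisfies
$$
\mathcal A|H|^2\le-\frac n\beta|H'|^2+\frac{Cn}{\beta^2},\qquad\mathcal A|H|^4\le-\frac{2n}\beta|H|^3|H'|+\frac{Cn}{\beta^2}\big(|H|^2+\beta^{-2}\big).
$$
Since $\rho^2\beta\to\infty$, the second bound is negative once $|H|$ exceeds a large multiple of $\beta^{-1/2}$. So it is at most $Cn/\beta^3$ everywhere. Dynkin's formula, started from $H=-u^*$, gives
$$
n\,\mathsf E\int_{I_b}|H'|^2\le\beta|u^*|^2+Cn/\beta=O(\rho\sqrt n),
$$
$$
\sup_s\big(\mathsf E|Q_b(s)|^4\big)^{1/4}\le C\beta\rho^2+C(n\beta)^{1/4}=O(\rho\sqrt n).
$$
The first bound and (16) prove the first claim.

For the second claim, take $s_0$ below the length of every $I_b$. By definition, $X_b+n|I_b|(\hat\lambda_b+\Gamma_b)=n\hat w_b\hat\lambda_b$. So the vector in the claim is a sum, over $b\in\mathcal B_m$, of a value of $Q_b$ and $n|I_b|([\Gamma_b]_\rho-\Gamma_b)$. Each term is $o(\sqrt n)$ in $L^2$. ∎

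**Proof of Proposition 2.** Failure of the event in Lemma 1 costs $O(n)\cdot O(1/n)$, so we condition on that event. Identity (2) also holds for the unstopped system. Let $\Delta=\hat\xi-\xi^*$, and note that
$$
(\Phi^0\Delta)_b=(w_b^0)^{1/2}(W_b^0)^{1/2}(\hat\lambda_b-\lambda_b^*)+O(\rho|\Delta|).
$$
By (13), Lemma 4, the bound $\mathsf E|\Delta|^2=O(n^{-1/2})$ and Cauchy–Schwarz,
$$
n\,\mathsf E\int_{t_0}^1G\le\tfrac n2\mathsf E|\Phi^0\Delta|^2+o(\sqrt n).
$$
By Lemma 4 with $s=0$, the last term of (2) is $-n\,\mathsf Eh^*\cdot\Delta+o(\sqrt n)$. Lemma 3 now bounds the unstopped regret by $(\kappa+o(1))\sqrt n$.

The real and unstopped systems agree until the closing time $\tau\le1$, so stopping costs at most $Cn\,\mathsf E(1-\tau)$. The plan $\hat\xi$ is feasible, the rates $\lambda_b^\dagger$ are bounded below, and every resource is used by some product. By Lemma 4, at time $1-s$ with $s\le s_0$, each resource has at least $ns/C$ units left, up to an error with second moment at most $\epsilon_n^2n$, where $\epsilon_n\to0$. Chebyshev's inequality gives
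$$
\mathsf P(\tau\le1-s)\le\min\{1,\ C(1+\epsilon_n^2n)/(ns)^2\}.
$$
By monotonicity the same holds for $s>s_0$, with a larger $C$. Integrating over $s$ gives $n\,\mathsf E(1-\tau)\le C(1+\epsilon_n\sqrt n)=o(\sqrt n)$. ∎

The next three proofs use the following facts. For large $n$, the $\chi_b$ of each type have disjoint supports. Assumption 1 and Taylor's theorem give, uniformly in the prices,
$$
\sqrt n\,G\ge\big(\tfrac12-o(1)\big)\sum_b\chi_b^2|v_b|^2,\qquad1-\sum_{b\in\mathcal B_m}\chi_b\le CG/\eta^2. \tag{17}
$$
Since $(p-y_m^*)\cdot g_m(p)=1$, the perturbation (8) adds exactly $n^{-1/2}\sum_b\chi_b(\alpha_b+\theta_b\cdot v_b/\sqrt{w_b^*})$ to the profit rate.

**Proof of Lemma 5.** We first bound the perturbed fluid value from below. By convexity of $F$ and the choice of prior, for large $n$ there is $\xi\in F$ with $\Phi(\xi-\xi^*)=n^{-1/4}\Pi\theta$. It satisfies $|\xi-\xi^*|=O(n^{-1/4})$. By the inverse function theorem, $d_m^{\alpha,\theta}$ equals $x_b/w_b$ at a price with $v_b=\mu_b+o(1)$, and there $\chi_b=1$. Posting these prices for the times $w_b$ is feasible and uses all valuable capacity. Since
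$$
\sum_bw_b^*\Big(\frac{\theta_b\cdot\mu_b}{\sqrt{w_b^*}}-\tfrac12|\mu_b|^2\Big)=\tfrac12|\Pi\theta|^2,
$$
we obtain, uniformly on the support of the prior,
$$
J^D(d^{\alpha,\theta})\ge J^D(d)+n^{-1/2}\Big(\sum_bw_b^*\alpha_b+\tfrac12|\Pi\theta|^2-o(1)\Big).
$$
Let $\Omega=\int G+z^*\cdot\big(c-\sum_mA_mX_m(1)/n\big)$, a sum of two nonnegative terms. Expanding the policy's revenue as in (2) gives
$$
\frac{\mathsf ER_n^\pi}{\sqrt n}\ge\mathsf E\Big[\sqrt n\,\Omega-\theta\cdot Y+\tfrac12|\Pi\theta|^2+\sum_b\alpha_b\Big(w_b^*-\int\chi_b\Big)\Big]-o(1). \tag{18}
$$
By (17), $|Y|^2\le C\sqrt n\,\Omega$. The left side of (18) is bounded, as are $\alpha$ and $\theta$. It follows that $\mathsf E\Omega=O(n^{-1/2})$, and hence $\mathsf E\int\chi_b^2|v_b|^2=O(1)$.

Consider the realized plan $\xi^\pi=\big(\int\chi_b,\int\chi_bd_m\big)_b\ge0$. We have $\mathsf E\int|d^{\alpha,\theta}-d|=O(n^{-1/2})$, and compensated sales are $O(\sqrt n)$ in $L^2$. With (17), this gives
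$$
\mathsf E\Big|1-\sum_{b\in\mathcal B_m}\int\chi_b\Big|+\mathsf E\Big|\frac{X_m(1)}n-\sum_{b\in\mathcal B_m}\int\chi_bd_m\Big|=O(n^{-1/2}\eta^{-2})=o(n^{-1/4}).
$$
Sales respect the capacities almost surely, and $\mathsf E\Omega=O(n^{-1/2})$. So $\xi^\pi$ violates the linear constraints that define $F$ by $o(n^{-1/4})$ in expectation. Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. Hence $\mathsf E\operatorname{dist}(\xi^\pi,F)=o(n^{-1/4})$.

Since $\Phi\xi^*=0$, Taylor's theorem gives $n^{1/4}\Phi(\xi^\pi-\xi^*)=Y+O(n^{1/4}\int G)$. Applying $I-\Pi$ shows that $\mathsf E|(I-\Pi)Y|\to0$. Finally, by Assumption 2,
$$
\mathsf E|\xi^\pi-\xi^*|\le C\,\mathsf E\operatorname{dist}(\xi^\pi,F)+C\,\mathsf E|\Phi(\xi^\pi-\xi^*)|=O(n^{-1/4}).\qquad∎
$$

**Proof of Lemma 6.** By Lemma 5, the last sum in (18) contributes $o(1)$, and $\theta\cdot Y$ may be replaced by $\Pi\theta\cdot Y$. With (17),
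$$
\frac{\mathsf ER_n^\pi}{\sqrt n}\ge\sum_b\mathsf E\Big[\tfrac12\int\chi_b^2|v_b|^2-\mu_b\cdot\int\chi_bv_b+\tfrac12w_b^*|\mu_b|^2\Big]-o(1).
$$
By (17), $(\chi_b-\chi_b^2)(1+|v_b|)\le Cn^{1/4}G/\eta$, whose expected integral tends to zero. So we may replace $\int\chi_bv_b$ by $\int\chi_b^2v_b$, and $w_b^*$ by $\int\chi_b^2$. The bracket becomes $\frac12\int\chi_b^2|v_b-\mu_b|^2$.

The vector $\bar v_b$ is the projection of the $\chi_b^2$-weighted mean of $v_b$ onto a convex set that contains $\mu_b$. Hence, on every path,
$$
\int\chi_b^2|v_b-\mu_b|^2\ge\int\chi_b^2|v_b-\bar v_b|^2+|\bar v_b-\mu_b|^2\int\chi_b^2 .
$$
As $\bar v_b-\mu_b$ is bounded, the last integral can be replaced by $w_b^*$ at expected cost $o(1)$. Summing over $b$ proves the lemma. ∎

**Proof of Lemma 7.** The data consist of the sales path and the policy's randomization. Their likelihood under $d^{\alpha,\theta}$ relative to $d$ is (Brémaud, 1981, Chapter VI)
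$$
\mathcal L=\exp\sum_{m,i}\Big(\int\log\frac{d_{m,i}^{\alpha,\theta}}{d_{m,i}}\,dX_{m,i}-n\int\big(d_{m,i}^{\alpha,\theta}-d_{m,i}\big)\,dt\Big).
$$
Let $\mathcal P$ be $\mathcal L$ times the prior density. For fixed data, it is smooth and compactly supported in $(\alpha,\theta)$. For a vector $a=(a_b)_b$, define
$$
\partial_a=a\cdot\nabla_\theta-\sum_b\frac{a_b\cdot\bar v_b}{\sqrt{w_b^*}}\,\frac\partial{\partial\alpha_b}.
$$
This derivative tilts demand about the policy's own average price. For fixed data its coefficients are constant, so we can integrate by parts in $(\alpha,\theta)$ and then average over the data. Define $\mathsf s$ by $a\cdot\mathsf s=\partial_a\log\mathcal P$. Since $\psi$ depends only on the data,
$$
\mathsf E\big[(\psi-\Pi\theta)\mathsf s^\top\big]=\Pi,\qquad\mathsf E(a\cdot\mathsf s)^2=-\mathsf E\,\partial_a^2\log\mathcal P. \tag{19}
$$

The Hessians of the log prior densities are integrable under the prior, because the densities are squares of smooth functions. Since $|\bar v_b|\le C\Lambda$, the prior contributes at most $C|a|^2(\Lambda^{-2}+\Lambda^2\Lambda^{-4})$ to the second identity, with $C$ independent of $\Lambda$.

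Demand is affine in the parameters, so
$$
-\partial_a^2\log\mathcal L=\sum_b\frac1{w_b^*}\int\chi_b^2\big(a_b\cdot(v_b-\bar v_b)\big)^2d\nu_m,\qquad d\nu_m=\frac1n\sum_i\Big(\frac{g_{m,i}}{d_{m,i}^{\alpha,\theta}}\Big)^2dX_{m,i}.
$$
On the support of $\chi_b$, the compensator of $\nu_m$ has density $\sum_ig_{m,i}^2/d_{m,i}^{\alpha,\theta}=(1+o(1))\,w_b^*/\sigma_b^2$.

The integrand is not predictable, so we expand it as a quadratic polynomial in the bounded vector $\bar v_b$. Replacing $\nu_m$ by its compensator changes the constant coefficient by a mean-zero martingale. It changes the other coefficients by martingales with second moment at most $(C/n)\,\mathsf E\int\chi_b^2(1+|v_b|^2)=O(1/n)$. Since $S_b=O(1)$,
$$
-\mathsf E\,\partial_a^2\log\mathcal L=\sum_ba_b^\top S_ba_b/\sigma_b^2+o(|a|^2).
$$
For a suitable $C_0$ and large $n$, it follows that $\mathsf E\,\mathsf s\mathsf s^\top\preceq\mathcal I$, where $\mathcal I$ is block diagonal with blocks $(S_b+C_0\Lambda^{-2}I)/\sigma_b^2$. Expanding $\mathsf E|\psi-\Pi\theta-\Pi\mathcal I^{-1}\mathsf s|^2\ge0$ and using (19) gives $\mathsf E|\psi-\Pi\theta|^2\ge\operatorname{tr}(\Pi\mathcal I^{-1})$. ∎

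**Proof of Proposition 3.** To bound the lower limit of $\mathsf ER_n^\pi/\sqrt n$, it suffices to consider subsequences on which it is bounded. There Lemmas 6 and 7 apply. Inequality (4), with $S=S_b+C_0\Lambda^{-2}I$, gives
$$
\liminf_n\mathsf ER_n^\pi/\sqrt n\ge\kappa(d)-\tfrac12C_0\Lambda^{-2}\sum_bN_m .
$$
Take $\Lambda$ large, and let $d^{(n)}$ be an instance in the support of the prior whose regret is at least the average. The norm bound follows by differentiating (8). ∎

**Proof of Theorem 1.** *Part 1.* For the lower bound, apply Proposition 3 with $k=2$ and $\eta=\max\{n^{-1/16},(n^{1/4}\varepsilon_n)^{-1/2}\}$. Then $n^{-1/4}/\eta=o(\varepsilon_n)$, so the instances eventually lie in the ball.

For the upper bound, let $\bar\zeta_n$ be the supremum of $\zeta$ over the ball. It tends to zero because $\nabla^2d$ is uniformly continuous. Take $\gamma=\bar\zeta_n^{-1/4}$, and apply Proposition 2 to instances whose regret is within $1$ of the supremum.

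*Part 2.* Here $\zeta$ decays as a power of $n$, so $\gamma=\log n$ satisfies (6).

*Part 3.* The regular instances form an open subset of $C^k$. For fixed $n$, $R_n^\pi$ is continuous on it: $J^D$ is continuous, revenue is bounded, and the Kullback–Leibler divergence between the data under nearby instances is $O(n\|d'-d\|_\infty^2)$. By (11), $\kappa$ is upper semicontinuous. So
$$
\mathcal O_j=\{d\text{ regular}:\ R_n^\pi(d)/\sqrt n>\kappa(d)-1/j\text{ for some }n\ge j\}
$$
is open. Proposition 3 with $\eta=1/\log n$, together with upper semicontinuity, shows that $\mathcal O_j$ is dense among the regular instances. On $\bigcap_j\mathcal O_j$ we have $\limsup_nR_n^\pi/\sqrt n\ge\kappa$. ∎

**Proof of Corollary 1.** Since $\xi^*>0$, the affine hull of $F$ is defined by the $M$ equations on weights and by the resources exhausted throughout $F$. Hence
$$
\operatorname{rank}\Pi=\dim F=\sum_bN_m+|\mathcal B|-M-L^*,
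$$
which is (9).

In part 1, $I-\Pi$ projects onto the row space of the matrix with columns $a_m/\sqrt{W_m}$. Its diagonal entries are the $s_m$. In part 2, every block of $I-\Pi$ equals $P/M$ for one projection $P$ of rank $L^*$, and $\sigma_m=\sigma/\sqrt M$. Substituting into (3) gives both formulas.

In part 3, (9) shows that each $\Pi_{bb}$ has at least $N-L^*$ eigenvalues equal to one, and that $|\mathcal B|\le L^*+1$. The bounds follow from $\sigma\le\sum_b\sigma_b\le\sigma\sqrt{|\mathcal B|}$. The lower bound is attained when there is one offer.

For the upper bound, take $A_1$ of rank $L$ and $z^*>0$. Choose positive vectors $\lambda_0,\dots,\lambda_L$ whose images under $A_1$ are affinely independent, and let $c$ be the average of these images. Put $p_{b,i}=(A_1^\top z^*)_i+1/(N\lambda_{b,i})$. Near $p_b$, define
$$
d_i(p)=\lambda_{b,i}-N\lambda_{b,i}^2(p-p_b)_i,\qquad\text{so that}\qquad\ell(p)=1-N\sum_i\lambda_{b,i}^2(p-p_b)_i^2 .
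$$
Use a partition of unity to join these pieces to a small positive constant on a box that contains the $p_b$ in its interior. The instance is regular, with $L+1$ offers of equal weight. By (9), $\Pi=I$, so $\kappa=N\sum_b\sigma_b$. As the $\lambda_b$ approach a common positive vector, $\kappa/\sigma\to N\sqrt{L+1}$. ∎

**Proof of Proposition 4.** Pick $\xi^1\in F\setminus\{\xi^*\}$ and a small $t>0$. Let $d'$ be given by (8) with $\alpha=0$ and $\theta=t\Phi(\xi^1-\xi^*)$, now taking $\eta=n^{-1/4}$. Then $\|d'-d\|_{C^2}=O(t)$ and $\|d'-d\|_\infty=O(tn^{-1/2})$. Under any policy, the two laws of the data have Kullback–Leibler divergence $O(t^2)$. For small $t$, the instance $d'$ lies in the neighborhood and the total variation distance is at most $1/2$.

Since $d_m'(p_b^*)=\lambda_b^*$, formula (10) gives $\nabla f'(\xi^*)=h^*+n^{-1/4}\Phi^\top\theta+O(n^{-1/2})$. The optimal plan $\xi'$ of $d'$ lies in $F$, on which $h^*\cdot\xi$ is constant. Therefore
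$$
0\ge\big(\nabla f'(\xi')-h^*\big)\cdot(\xi^1-\xi')\ge tn^{-1/4}|\Phi(\xi^1-\xi^*)|^2-C|\xi'-\xi^*|-O(n^{-1/2}).
$$
On the other hand,
$$
|\xi'-\xi^*|\le C|\Phi\xi'|\le C\sum_b|d_m'(p_b')-d_m'(p_b^*)|\le C|p'-p^*|.
$$
So the optimal prices of the two instances differ by at least $2c_1n^{-1/4}$ for some $c_1>0$. No estimate is closer than $c_1n^{-1/4}$ to both. The two error probabilities thus sum to at least $1/2$. ∎
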